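# MatchDraw: Exact Answer-Power Sampling via a Pairwise Judge without Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage power sampling ends by pooling weighted responses by answer and drawing an answer in proportion to its mass raised to a power $\gamma>1$. For free-form responses, pooling needs a judge of semantic equivalence, and clustering $n$ responses can take $\binom n2$ judge calls. We ask how many calls the draw itself needs. We introduce MatchDraw, which reproduces the draw exactly without clustering. For fixed $\gamma$, it uses $O(n^{\max\{1,\,2-2/\gamma\}})$ expected calls, which is optimal in the worst case. Exactness and this bound both persist when calls err independently at unknown, pair-dependent rates of at most $1/3$. For every real $\gamma\ge2$, we determine the optimal cost on each individual population, up to constant factors and an additive constant. With an error-free judge it is $D^{2-2/\gamma}$, where $D$ is the effective number of answers of order $\gamma$. With error rates bounded away from zero it is $D^{2-2/\gamma}+\mathcal H$, where $\mathcal H$ is the entropy of the returned response given its answer. For $1<\gamma<2$, we determine the per-population cost only for approximate sampling with an error-free judge, where it is of order $D$.

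## 1 Introduction

Power sampling improves language-model reasoning by sharpening the model's own distribution at inference time (Karan & Du, 2025; Azizi et al., 2026). ReSight-SMC (Zhang et al., 2026) sharpens twice. Island SMC first produces a weighted population of responses. A readout then adds up the weight behind each answer, raises each total to a power $\gamma$, and draws an answer with one supporting response.

This readout is essentially free when a parser can tell which responses share an answer. Zhang et al. note that free-form responses call for an external equivalence judge instead. The second stage then has an inference cost of its own. If their 32 particles all give different answers, clustering takes 496 calls even with a perfect judge. If the judge sometimes errs, clustering also changes the output distribution.

The readout, however, returns only one response. **How many judge calls are needed to produce that response with exactly the right law?**

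We introduce MatchDraw, an exact readout that never recovers the clusters, and prove lower bounds for all adaptive readouts. The worst-case cost is linear in the population size precisely up to $\gamma=2$, the value used in ReSight-SMC. Independent judge errors do not prevent exactness, even when their rates are unknown.

We make four contributions:

- We give an exact readout for every real $\gamma>1$ whose worst-case cost has the optimal order $n^{\max\{1,\,2-2/\gamma\}}$.
- For $\gamma\ge2$ and an error-free judge, we show that it is optimal on every population up to constants, even against approximate readouts.
- We keep the readout exact under independent errors with unknown rates of at most $1/3$. For $\gamma\ge2$ and rates bounded away from zero, noise raises the optimal cost by an additive conditional entropy, up to constants.
- For exact sampling at $\gamma=2$ with an error-free judge, we locate the optimal worst-case cost between $n-5$ and $n-1$.

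## 2 Related work

**Answer-level sharpening.** Marginal sharpening (Arzhantsev et al., 2026), ReSight-SMC (Zhang et al., 2026), and decoupled marginal sharpening (Wang et al., 2026) all power an answer marginal. They identify answers through a parser or as token sequences. We keep the ReSight-SMC output law and study its cost when answer identity is available only through a judge.

**Exact powering.** Bernoulli factories transform coins of unknown bias (Keane & O'Brien, 1994; Nacu & Peres, 2005). We use the linear factory of Huber (2016) and the fractional-power factory of Mendo (2019). Shao et al. (2025) combine the latter with rejection to obtain exact temperature sampling. For $\gamma\le2$ and an error-free judge, our exact sampler is this known method.

The closest work is Yan et al. (2027). For integer $\gamma$, they power an unknown distribution $\mu$ exactly with an instance-optimal $\Theta(1/\|\mu\|_\gamma)$ samples, treating equality tests as free and correct. Comparing their samples pairwise essentially gives the integer, error-free case of our upper bound. Our additions are the optimal comparison cost at noninteger $\gamma>2$, exactness under noise, and the lower bounds on comparisons.

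**Pairwise judges.** Semantic entropy groups responses by pairwise judgments (Kuhn et al., 2023). Recent work studies its estimation from noisy verdicts on all pairs (Yu & Liu, 2026; Liu et al., 2026). Same-cluster queries have also been used to recover a partition (Mazumdar & Saha, 2017) or its largest class (Shah et al., 2020). These tasks allow some statistical error, whereas ours prescribes the output law. Our noise correction starts from the random-walk tests used in noisy computation (Feige et al., 1994) and cancels their residual error. One of our lower bounds plants a heavy class, an idea familiar from frequency-moment estimation (Alon et al., 1999).

## 3 Method

### 3.1 Overview

MatchDraw proposes a particle according to its weight and accepts it with probability proportional to the $(\gamma-1)$th power of its answer's mass. It accesses that mass only through a *match coin*, which absorbs all judge noise. For $\gamma\le2$, ordinary rejection suffices. For $\gamma>2$, the acceptance probability must be amplified without a known bound on the largest answer mass. We do this by multiplying all acceptance probabilities by one common, unknown factor that becomes small whenever the amplification is too large.

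### 3.2 Readout target and judge model

Condition on the terminal population. It has $n\ge2$ particles with known weights $w_i>0$ summing to one. An unknown partition $\mathcal P$ groups them into $U$ answers with masses $\mu_a$. Let $m_i$ be the mass of the answer containing particle $i$, and write

$$
\beta=\gamma-1,\qquad F_s=\sum_a\mu_a^s,\qquad F=F_\gamma=\sum_iw_im_i^\beta .
$$

ReSight-SMC draws answer $a$ with probability $\mu_a^\gamma/F$, then particle $i\in a$ with probability $w_i/\mu_a$. Its output law is therefore

$$
\pi(i)=\frac{w_im_i^\beta}{F}. \tag{1}
$$

A *call* asks whether two distinct particles $i,j$ share an answer. The verdict is wrong with probability $e_{ij}=e_{ji}$, independently of all other calls, including repeats of the same pair. The judge is *reliable* if every $e_{ij}$ is zero. A *noisy* judge has arbitrary rates $e_{ij}\in[0,1/3]$.

A readout chooses calls adaptively, halts almost surely, and returns a particle. It is *exact* if its output has law (1) for every partition. It is *$\varepsilon$-accurate* if its output is always within total variation distance $\varepsilon$ of (1). Its cost $Q$ is the expected number of calls. Arithmetic and internal randomness are free.

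Our bounds use three quantities:

$$
D=F^{-1/\beta},\qquad L_*=F^{-1/\gamma}=D^{1-1/\gamma},\qquad
\mathcal H=\sum_i\pi(i)\log\frac{m_i}{w_i}. \tag{2}
$$

Here $D\in[1,U]$ is the exponential of the order-$\gamma$ Rényi entropy of $\mu$, and equals $U$ for equally weighted answers. The quantity $\mathcal H\in[0,\log n]$ is the entropy of the returned particle given its answer.

### 3.3 Match coins and searches

A match coin for particle $i$ is a procedure satisfying

$$
\Pr(\text{heads})=y_i:=c\,m_i,\qquad
\mathbb E[\text{calls};\text{tails}]\le C_0,\qquad
\mathbb E[\text{calls};\text{heads}]\le y_ih_i, \tag{3}
$$

where $c\in(0,1]$ and $C_0$ are absolute constants and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. With a reliable judge, we draw $j\sim w$ and compare it with $i$, returning heads without a call if $j=i$. This gives $c=h_i=1$. Appendix B constructs a match coin for a noisy judge with $h_i=O(1+\log(1/w_i))$.

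A *search with cap $N$* flips a coin until it sees a head or has made $N$ flips. It succeeds if it sees a head. The cap is drawn independently of the flips, so a coin of bias $y$ gives success probability $1-\mathbb E(1-y)^N$.

For $\theta\in(0,1]$, let $S_\theta\ge1$ be a Sibuya variable, defined by $\mathbb E s^{S_\theta}=1-(1-s)^\theta$. Let $G_L\ge0$ be geometric with mean $L$. We use three caps.

| Cap | Success probability |
|---|---|
| $S_\theta$ | $y^\theta$ |
| $G_L$ | $Ly/(1+Ly)$ |
| Sum of $S_\theta$ independent copies of $G_L$ | $(Ly/(1+Ly))^\theta$ |

### 3.4 Exponents up to two

For $1<\gamma\le2$, a trial draws $i\sim w$ and runs a search with cap $S_\beta$ on its match coin. The readout returns the particle from the first successful trial. At $\gamma=2$ with a reliable judge, this amounts to drawing pairs until one agrees.

### 3.5 Exponents above two

Write $\beta=r+\theta$ with an integer $r\ge1$ and $\theta\in(0,1]$. At an integer scale $L\ge1$, put $x_i=Ly_i$ and $u_i=x_i/(1+x_i)$.

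**Gate.** The gate for $i$ runs $r+1$ independent searches on its match coin. Searches $1,\ldots,r$ each succeed with probability $u_i$, and search $0$ succeeds with probability $u_i^\theta$. In each round, every unfinished search makes one call. The gate fails as soon as any search fails, and passes if all succeed. It passes with probability $u_i^\beta$.

**Probe.** A probe draws a Poisson$(L)$ number of particles independently from $w$ and runs their gates. It returns heads if none passes. By Poisson thinning, its bias is

$$
\kappa_L=e^{-\Phi_L},\qquad \Phi_L=L\sum_iw_iu_i^\beta. \tag{4}
$$

**Correction.** Define

$$
g_i=\tfrac12e^{-\beta}\kappa_L(1+x_i). \tag{5}
$$

A heavy answer makes $x_i$ large, but it also makes the probe unlikely to return heads. Appendix C shows that $g_i\le1/2$ at every scale and constructs a coin of bias $g_i^\beta$.

A trial draws $i\sim w$ and runs its gate. If the gate passes, it accepts $i$ on a head of the $g_i^\beta$-coin. The probability of proposing and accepting $i$ is

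$$
w_iu_i^\beta g_i^\beta=w_im_i^\beta\left(\tfrac c2e^{-\beta}\kappa_LL\right)^\beta. \tag{6}
$$

The last factor does not depend on $i$, so the choice of scale affects only efficiency. The complete procedure is:

1. Set $L=1$.
2. Run up to $L$ trials at scale $L$, returning the first accepted particle.
3. Run one fresh probe. On heads, double $L$ and go to step 2. On tails, go to step 1.

## 4 Results

### 4.1 Cost across exponents and judges

Table 1 collects Propositions 2–5. All bounds hold for every weight vector and every partition. MatchDraw does not know $D$, $\mathcal H$, or the error rates of a noisy judge. The lower bounds apply even to readouts that know the rates and are tuned to the partition at hand, provided that they remain correct on the other partitions.

**Table 1.** Orders of $1+Q$. Constants depend on $\gamma$, and on $\varepsilon\in(0,1/4]$ in the third row. The term $\mathcal H$ in a lower bound requires all $e_{ij}\ge\eta>0$, with a constant that also depends on $\eta$.

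| Exponent | Judge | Output | MatchDraw | Lower bound |
|---|---|---|---|---|
| $\gamma\ge2$ | reliable | exact | $D^{2-2/\gamma}$ | $D^{2-2/\gamma}$ |
| $\gamma\ge2$ | noisy | exact | $D^{2-2/\gamma}+\mathcal H$ | $D^{2-2/\gamma}+\mathcal H$ |
| $1<\gamma<2$ | reliable | $\varepsilon$-accurate | $D$ | $D$ |
| $1<\gamma<2$ | reliable | exact | $F_{\gamma-1}/F$ | $D$ |
| $1<\gamma<2$ | noisy | exact | $F_{\gamma-1}/F+\mathcal H$ | $D+\mathcal H$ |

Both $D$ and $F_{\gamma-1}/F$ are at most $n$, and $D=n$ for equally weighted singletons. The optimal worst-case cost of exact sampling is therefore

$$
\Theta_\gamma\!\left(n^{\max\{1,\,2-2/\gamma\}}\right)
$$

for every $\gamma>1$ and for both judge models.

### 4.2 Comparison with earlier readouts

For $n=32$, $\gamma=2$, and a reliable judge, Proposition 6 places the optimal worst-case cost of exact sampling between $27.35$ and $31$ calls. Clustering can require 496. Pair rejection is thus nearly optimal in the configuration of Zhang et al.

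Above two, rejection loses a polynomial factor. On $U$ equally weighted answers at $\gamma=2.5$, it needs order $U^{1.5}$ calls. The noninteger extension described by Yan et al. has the same order of comparison cost, since it uses about $U^{1/2}$ squared draws of order $U$ calls each. MatchDraw needs order $U^{1.2}$.

## 5 Discussion

### 5.1 Why the threshold is two

A readout must guard against two ways in which unseen equivalences could change its output. Many small groups of answers could merge, which takes order $D$ calls to detect. Alternatively, one group of mass about $1/L_*$ could merge, which takes order $L_*^2$ calls. The second cost exceeds the first in order exactly when $\gamma>2$.

Transitivity becomes useful at the same threshold. The exact sampler for $\gamma\le2$ never relies on it. For $\gamma>2$, the probe does, and Proposition 6 shows that a polynomially larger cost is unavoidable without it.

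### 5.2 The price of noise

Suppose that $n$ equally weighted particles share one answer. Each must be returned with probability $1/n$. If one of them had a different answer, its probability would fall to about $n^{-\gamma}$. A noisy judge needs order $\log n$ verdicts to support a likelihood ratio of that size. The term $\mathcal H$ is the general form of this cost.

It is additive because MatchDraw interleaves the searches within a gate. A failing search stops the gate before the others spend long verifying a match.

### 5.3 Limitations

Our results are theoretical, and we report no experiments. The constants for noisy judges and for $\gamma>2$ are large. The noise model excludes a judge that is persistently wrong on some pair. We count calls, not parallel latency or fresh generations, so we do not settle the sample complexity of fractional powers left open by Yan et al. For exact sampling with $1<\gamma<2$, our bounds match in the worst case but not on every population.

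## 6 Conclusion

Answer-power sampling does not require the answer clusters. For fixed $\gamma$, it can be done exactly with subquadratically many expected judge calls, even under independent errors of unknown rates at most $1/3$. For $\gamma\ge2$, the optimal cost is set by the effective number of answers, plus the entropy of the supporting response when error rates are bounded away from zero.

## References

- Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*
- Arzhantsev et al. (2026). Preprint on marginal sharpening, as cited by Zhang et al. (2026).
- Azizi, S., et al. (2026). Power-SMC: Low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.*
- Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* arXiv:1308.1562.
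- Karan, A., and Du, Y. (2025). Reasoning with sampling: Your base model is smarter than you think. Preprint.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Keane, M., and O'Brien, G. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*
- Kuhn, L., Gal, Y., and Farquhar, S. (2023). Semantic uncertainty. *ICLR*.
- Liu, J., Qiao, D., Zhang, Y., and Chen, X. (2026). Pair-dependent judge errors change the minimax rate of semantic entropy. arXiv:2610.39196.
- Mazumdar, A., and Saha, B. (2017). Clustering with noisy queries. *NeurIPS*.
- Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.*
- Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
- Shah, D., Choudhury, T., Karamchandani, N., and Gopalan, A. (2020). Sequential mode estimation with oracle queries. arXiv:1911.08197.
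- Shao, C., et al. (2025). Continuous autoregressive language models. Preprint.
- Wang, W., et al. (2026). Decoupled marginal sharpening for training-free inference-time scaling. arXiv:2610.20483.
- Yan, X., Liu, K., Chen, Z., Kawaguchi, K., and Lee, C. H. (2027). Exact probability powering from samples alone at the collision scale. arXiv:2612.47133.
- Yu, X., and Liu, J. (2026). Rarity determines minimax rates of semantic entropy from weak pairwise judgments with a known channel. arXiv:2610.17971.
- Zhang, Y., et al. (2026). ReSight-SMC: Two-stage power sampling via island SMC with visual scouts. arXiv:2609.34905.

## A Preliminaries

We write $\lesssim$ for inequality up to a factor depending only on $\gamma$, unless stated otherwise. We use two published results.

**Linear factory** (Huber, 2016, Theorem 1). Fix known $C>1$ and $\epsilon\in(0,1)$. From independent flips of a coin with unknown bias $p\le(1-\epsilon)/C$, one can generate a coin of bias $Cp$ with at most $9.5C/\epsilon$ expected flips.

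**Change of measure** (Kaufmann et al., 2016, Lemma 1). Suppose an adaptive procedure samples from finitely many sources and halts almost surely. Let source $j$ have mutually absolutely continuous laws $\nu_j,\nu_j'$ under two models, and let $N_j$ count its samples. For every event $A$ determined by the run,

$$
\sum_j\mathbb E[N_j]\operatorname{KL}(\nu_j\|\nu_j')\ge\operatorname{kl}\big(\Pr(A),\Pr{}'(A)\big),
$$

where $\operatorname{kl}$ is binary relative entropy.

We also use Wald's identity throughout. Whether a subroutine is invoked is always decided before its fresh randomness is drawn, so expected costs multiply by expected invocation counts. In particular, a search sees at most one head, so

$$
\mathbb E[\text{flips}]=\Pr(\text{success})/y. \tag{7}
$$

For a search on a match coin, let $T$ and $V$ count the calls spent on tails and on the head, respectively. Equations (3) and (7) give

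$$
\mathbb ET\le C_0\Pr(\text{success})/y_i,\qquad
\mathbb EV\le h_i\Pr(\text{success}). \tag{8}
$$

## B Exact correction of judge noise

**Proposition 1 (noisy match coin).** For unknown rates $e_{ij}\le1/3$, there is a match coin satisfying (3) with $h_i=O(1+\log(1/w_i))$. Consequently,

$$
\bar h:=\sum_i\pi(i)h_i\lesssim1+\mathcal H+\log D. \tag{9}
$$

*Proof.* **(a) Calibrating one verdict.** Fix a pair and encode "same" as $+1$ and "different" as $-1$. A verdict has mean $\xi$ with $|\xi|\ge1/3$, and the sign of $\xi$ is the truth. Two verdicts disagree with probability $(1-\xi^2)/2$. Applying the linear factory with $C=17/8$ gives, at bounded expected cost, a coin of bias

$$
v=\tfrac{17}{16}(1-\xi^2)\le\tfrac{17}{18}.
$$

Draw $N\ge0$ with

$$
\Pr(N=k)=\frac1{\sqrt{17}}\binom{2k}{k}4^{-k}\left(\frac{16}{17}\right)^k .
$$

The binomial series for $(1-s)^{-1/2}$ shows that this is a probability law with mean 8, and that $\mathbb Ev^N=1/(\sqrt{17}\,|\xi|)$. Flip $N$ of the $v$-coins. Return a fresh verdict if all are heads, and a fair sign otherwise.

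The result has mean $\delta\operatorname{sign}(\xi)$, where $\delta=1/\sqrt{17}$. Its error rate is therefore known exactly. Its expected cost is bounded, and remains bounded conditional on its value because each value has probability greater than $1/3$.

**(b) A walk with known errors.** Put $\rho=(1-\delta)/(1+\delta)$, and let $k\ge1$ be the least integer with $\rho^k\le w_i$. Start a walk at 1 and add calibrated verdicts on the pair $(i,j)$ until it reaches $0$ or $k+1$. By the gambler's-ruin formula, it reaches the top with probability

$$
a_1=\frac{1-\rho}{1-\rho^{k+1}}\quad\text{for a matching pair},\qquad
a_0=\rho^ka_1\quad\text{otherwise}.
$$

Let $\tau$ be its length. Wald's identity gives $\mathbb E\tau\le1/\delta$ for a nonmatching pair and $\mathbb E\tau\le a_1(k+1)/\delta$ for a matching pair. Every path to the bottom has matching-to-nonmatching likelihood ratio $\rho$, and every path to the top has ratio $\rho^{-k}$. Hence, for either kind of pair,

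$$
\mathbb E[\tau;\text{bottom}]\le1/\delta,\qquad
\mathbb E[\tau\mid\text{top}]\le(k+1)/\delta. \tag{10}
$$

**(c) Cancelling false matches.** Set $c=(1-\rho)^2$ and $b=c/(a_1-a_0)$. We have $b\le1$ because $a_1-a_0=a_1(1-\rho^k)\ge c$.

Draw $j\sim w$. If $j\ne i$, run the walk with probability $b$, and return heads only if it is run and reaches the top. If $j=i$, make no call and return heads with probability

$$
s=c-ba_0\frac{1-w_i}{w_i}.
$$

This lies in $[0,c]$, since $ba_0=c\rho^k/(1-\rho^k)\le cw_i/(1-w_i)$. The total probability of heads is

$$
b\big[(a_1-a_0)(m_i-w_i)+a_0(1-w_i)\big]+w_is=c\,m_i.
$$

Thus the deduction from the self-match cancels the false matches exactly. The two cost bounds in (3) follow from (10), the conditional cost bound in (a), and $k=O(1+\log(1/w_i))$.

**(d) Averaging.** Jensen's inequality gives

$$
\beta\sum_i\pi(i)\log\frac1{m_i}\le\log\sum_i\pi(i)m_i^{-\beta}=\beta\log D.
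$$

Therefore $\sum_i\pi(i)\log(1/w_i)\le\mathcal H+\log D$, which proves (9). ∎

## C Exactness and cost of MatchDraw

**Proposition 2 (exponents up to two).** Let $1<\gamma\le2$.

1. The readout of Section 3.4 is exact. With a reliable judge, $Q\le F_{\gamma-1}/F\le U$. With a noisy judge, $Q\lesssim F_{\gamma-1}/F+\mathcal H$.
2. For $\gamma<2$, a reliable judge, and $\varepsilon\in(0,1)$, a truncated version is $\varepsilon$-accurate with $Q=O_{\gamma,\varepsilon}(D)$.

*Proof.* **(a) Exact readout.** A trial returns $i$ with probability $c^\beta w_im_i^\beta$. The output therefore has law $\pi$, and the expected number of trials is $1/(c^\beta F)$.

With a reliable judge, (7) bounds the calls per trial by $\sum_iw_im_i^{\beta-1}=F_{\gamma-1}$. Chebyshev's sum inequality gives $F_{\gamma-1}F_1\le UF$, and $F_1=1$.

With a noisy judge, (8) gives $Q\le C_0F_{\gamma-1}/(cF)+\bar h$. The claim follows from (9), since the power-mean inequality gives

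$$
F_{\gamma-1}/F=\sum_i\pi(i)m_i^{-1}\ge\Big(\sum_i\pi(i)m_i^{-\beta}\Big)^{1/\beta}=D.
$$

**(b) Truncated readout.** In trial $t$, use the cap $\min\{S_\beta,k_t\}$ with $k_t=\lceil(4t/\varepsilon^2)^{1/\beta}\rceil$. For $k\ge1$, the Sibuya tail satisfies

$$
\Pr(S_\beta>k)=\prod_{j=1}^k(1-\beta/j)\le k^{-\beta}.
$$

Run the exact and truncated versions with the same randomness in each trial. They can differ only if the exact version's accepting trial has $S_\beta>k_t$. This event has probability at most

$$
\sum_{t\ge1}(1-F)^{t-1}\min\{F,\varepsilon^2/(4t)\}\le\varepsilon,
$$

because the terms with $t\le\varepsilon/(2F)$ and the remaining terms each sum to at most $\varepsilon/2$.

Truncated trial $t$ costs at most $\mathbb E\min\{S_\beta,k_t\}=O_{\gamma,\varepsilon}(t^{1/\beta-1})$. For $t\ge1/F$, it accepts with probability at least $F-\varepsilon^2/(4t)\ge F/2$. The number of trials $\tau$ is thus dominated by $\lceil1/F\rceil$ plus a geometric variable of mean $2/F$. Hence $Q=O_{\gamma,\varepsilon}(\mathbb E\tau^{1/\beta})=O_{\gamma,\varepsilon}(D)$. ∎

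**Proposition 3 (exponents from two upward).** For every real $\gamma\ge2$, MatchDraw is exact. Its cost satisfies $Q\lesssim L_*^2$ with a reliable judge and $Q\lesssim L_*^2+\mathcal H$ with a noisy judge.

*Proof.* At $\gamma=2$, this is Proposition 2 because $F_1/F=L_*^2$. Let $\gamma>2$ and put $B=L_*^2+\bar h$. Since $D\le L_*^2$, equation (9) shows that it suffices to prove exactness and $Q\lesssim B$.

Write $z=L/L_*$. Since $m_i^\gamma\le F$, we have $x_i\le z$, and hence $x_i/(1+z)\le u_i\le x_i$. It follows that

$$
\frac{c^\beta z^\gamma}{(1+z)^\beta}\le\Phi_L\le z^\gamma,\qquad
L\sum_iw_iu_i^\beta h_i\le z^\gamma\bar h. \tag{11}
$$

**(a) Cost of a gate.** Imagine running each search $\ell$ to completion, with call counts $T_\ell,V_\ell$ as in (8). If search $\ell$ fails, the gate stops within $T_\ell$ rounds. If none fails, it stops after $\max_\ell(T_\ell+V_\ell)$ rounds. The number of rounds is therefore at most

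$$
\sum_{\ell=1}^rT_\ell+T_0\mathbf 1[\text{searches }1,\ldots,r\text{ succeed}]
+\sum_{\ell=0}^rV_\ell\mathbf 1[\text{all other searches succeed}].
$$

By independence and (8), its expectation is at most

$$
rC_0u_i/y_i+C_0u_i^\beta/y_i+(r+1)u_i^\beta h_i.
$$

Each round makes at most $r+1$ calls, and $u_i^\beta\le u_i\le Ly_i$. A gate thus costs $\lesssim L+u_i^\beta h_i$. By (11), a probe has cost

$$
P_L\lesssim L^2+z^\gamma\bar h\lesssim Bz^2(1+z)^{\gamma-2}. \tag{12}
$$

The same bound covers the gates of $L$ trials.

**(b) The correction coin.** All particles in the answer of $i$ have the same value $u_i$. Keeping only these terms in (4) and applying Bernoulli's inequality gives

$$
\Phi_L\ge Lm_iu_i^\beta\ge x_i\Big(1-\frac1{1+x_i}\Big)^\beta\ge x_i-\beta.
$$

Hence $g_i\le\frac12(1+x_i)e^{-x_i}\le\frac12$.

Consider three independent tests, stopping at the first failure. The first passes with probability $e^{-\beta}/2$. The second passes automatically with probability $1/(1+L)$, and otherwise requires a head from the match coin. The third requires a head from a probe. All three pass with probability $g_i/(1+L)$, and their expected cost is at most

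$$
C_0+y_ih_i+\frac{1+x_i}{1+L}P_L.
$$

The linear factory with $C=1+L$ and $\epsilon=1/2$ now gives a $g_i$-coin of cost

$$
\lesssim L+zh_i+(1+z)P_L. \tag{13}
$$

To obtain bias $g_i^\beta$, flip $r$ such coins. If all are heads, run a search with cap $S_\theta$ on further $g_i$-coins and return its result. By (7), this uses at most $r+g_i^{\beta-1}\le r+1$ coins in expectation, so (13) still applies.

**(c) Cost of one scale.** A correction is attempted only after its gate passes. By (11) and (13), the corrections in $L$ trials cost

$$
\lesssim z^\gamma\big(L+z\bar h+(1+z)P_L\big).
$$

Combining this with (12) and $L\le L^2\le Bz^2$, steps 2 and 3 together cost $\lesssim Bz^2(1+z)^{2\gamma-1}$.

**(d) Cost of a sweep.** A *sweep* starts at $L=1$ and ends at an acceptance or a reset. For $z\ge1$, equation (11) gives $\Phi_L\ge(c/2)^\beta z$. A scale with $z\ge2$ is therefore reached with probability at most

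$$
\kappa_{L/2}\le\exp\!\big(-(c/2)^\beta z/2\big).
$$

Successive values of $z$ double. The bounds in (c) sum geometrically over $z<2$, and the exponential factor controls the sum over $z\ge2$. A sweep ends almost surely and costs $\lesssim B$.

**(e) Success and exactness.** Since $L_*\ge1$, there is a power of two $L_0\ge1$ in $(L_*/2,L_*]$. By (11), a sweep reaches this scale or accepts earlier with probability at least

$$
\exp\Big(-\sum_{j\ge1}2^{-j\gamma}\Big)\ge e^{-1}.
$$

Also $\kappa_{L_0}\ge e^{-1}$. Summing (6) over $i$, each trial at this scale accepts with probability at least $a/L_0$, where $a=2^{-\gamma}(ce^{-\gamma}/2)^\beta$. A sweep thus succeeds with probability at least $e^{-1}(1-e^{-a})$.

Sweeps are independent, so the procedure halts almost surely and $Q\lesssim B$. Finally, (6) shows that, given the past, every trial returns $i$ with probability $\pi(i)$ times its acceptance probability. Summing over trials proves exactness. ∎

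## D Lower bounds

Fix the weights and the error rates, both of which the readout may know. Let $Q_{ij}$ be the expected number of calls to the pair $\{i,j\}$ under $\mathcal P$.

Suppose another partition $\mathcal P'$ changes the true verdict only on a set $E$ of pairs. Couple the two runs so that they agree until a pair in $E$ is called. Their output laws $\nu,\nu'$ then satisfy

$$
\nu'(A)-\nu(A)\le\sum_{\{i,j\}\in E}Q_{ij}\qquad\text{for every set }A. \tag{14}
$$

**Proposition 4 (cost of hidden merges).** For $\gamma>1$ and either judge model, every $1/4$-accurate readout satisfies $1+Q\gtrsim\max\{D,L_*^2\}$ on every partition.

*Proof.* **(a) Random merging.** Suppose that $s$ and an integer $J\ge1$ satisfy

$$
64/L_*\le s\le1/16,\qquad J^{-\beta}(s/2)^\gamma\ge15F. \tag{15}
$$

Select each answer independently with probability $s$, and place each selected answer in one of $J$ bins uniformly and independently. Merge the answers within each bin to form $\mathcal P'$, with target $\pi'$. Let $A$ be the set of selected particles and $X$ its mass.

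We have $\mathbb EX=s$ and $\operatorname{Var}X\le s\max_a\mu_a\le s/L_*$. Chebyshev's inequality gives $\Pr(X<s/2)\le4/(sL_*)\le1/16$.

When $X\ge s/2$, convexity shows that the $\gamma$th powers of the bin masses sum to at least $J^{-\beta}(s/2)^\gamma\ge15F$. Hence $\pi'(A)\ge15/16$ on this event. Since $\mathbb E\pi(A)=s$,

$$
\mathbb E[\nu'(A)-\nu(A)]\ge\left(\frac{15}{16}\right)^2-\frac1{16}-\frac12>\frac14.
$$

Each pair belongs to $E$ with probability at most $s^2/J$, and the numbers $Q_{ij}$ do not depend on the random merging. Averaging (14) gives $Q\ge J/(4s^2)$.

**(b) Choice of parameters.** If $L_*\ge1024$, then $J=1$ and $s=64/L_*$ satisfy (15). This gives $Q\ge2^{-14}L_*^2$.

Next take $s=1/16$ and $J=\lfloor(15\cdot32^\gamma)^{-1/\beta}D\rfloor$. These satisfy (15) whenever $L_*\ge1024$ and $J\ge1$, and give $Q\ge64J\gtrsim D$.

Both choices are available once $D$ exceeds a constant depending on $\gamma$. For smaller $D$, the claim follows from $1+Q\ge1$. ∎

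**Proposition 5 (cost of noise).** Let $\gamma>1$, and suppose that all error rates lie in $[\eta,1/3]$ with $\eta>0$. On every partition, every exact readout satisfies

$$
Q\ge\frac{\beta(\mathcal H-\log2)-1}{2\log(1/\eta)}.
$$

For equal weights, this remains true if only the answer must have the correct law and any supporting particle may be returned.

*Proof.* Let $\mathcal P^i$ separate particle $i$ into an answer of its own. By convexity, its power sum is at least $2^{-\beta}F$. Under either exactness requirement, the probability of returning $i$ under $\mathcal P^i$ is therefore at most

$$
2^\beta w_i^\gamma/F=\pi(i)(2w_i/m_i)^\beta.
$$

Only calls involving $i$ change their law, and each has relative entropy at most $\log(1/\eta)$. Let $\nu$ be the output law under $\mathcal P$. The change-of-measure inequality and the bound $\operatorname{kl}(p,q)\ge p\log(p/q)-p$ give

$$
\log(1/\eta)\sum_{j\ne i}Q_{ij}\ge
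\nu(i)\left[\log\frac{\nu(i)}{\pi(i)}+\beta\log\frac{m_i}{2w_i}-1\right].
$$

Sum over $i$. The left side becomes $2Q\log(1/\eta)$, and the first terms on the right sum to $\operatorname{KL}(\nu\|\pi)\ge0$. It remains to check that $\sum_i\nu(i)\log(m_i/w_i)=\mathcal H$. This is immediate when $\nu=\pi$. For equal weights it also holds under the weaker requirement, because $m_i/w_i$ then depends only on the answer. ∎

**Proposition 6 (behavior at, below, and above two).** Assume a reliable judge.

1. At $\gamma=2$, the optimal worst-case cost of exact sampling on $n$ particles lies between $(n-1)(n-2)/(n+2)>n-5$ and $n-1$.
2. For $1<\gamma<2$, the cost of exact sampling is not bounded on populations with bounded $D$.
3. Replace the partition by an arbitrary reflexive symmetric relation, and let $m_i$ in (1) be the mass related to $i$. For $\gamma>2$ and large $n$, every $1/4$-accurate readout has worst-case cost $\Omega_\gamma(n^{2-1/\beta})$. This exponent exceeds $2-2/\gamma$.

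*Proof.* **(a) At two.** Pair rejection makes a call only when its two draws differ. Since $F_2\ge\sum_iw_i^2\ge1/n$, its cost is $(1-\sum_iw_i^2)/F_2\le n-1$.

For the lower bound, take $n$ equally weighted singletons. Merging one pair raises its total target probability from $2/n$ to $4/(n+2)$. Applying (14) to each pair gives

$$
Q\ge\binom n2\left(\frac4{n+2}-\frac2n\right)=\frac{(n-1)(n-2)}{n+2}.
$$

**(b) Below two.** Take one singleton of weight $1/2$ and $N\ge4$ singletons of weight $v=1/(2N)$. Then $D\le2^{\gamma/\beta}$. Merging two light particles increases $F$ by $\Delta=(2^\gamma-2)v^\gamma$. It increases their total target probability by

$$
\frac{\Delta}{F+\Delta}\left(1-\frac{2v^\gamma}{F}\right)\ge\frac\Delta2,
$$

because $F+\Delta\le1$ and $2v^\gamma/F\le2N^{-\gamma}\le1/2$. Equation (14) gives $Q\ge\binom N2\Delta/2\gtrsim N^{2-\gamma}$, which is unbounded. This matches the order of $F_{\gamma-1}/F$ on these populations.

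**(c) Above two.** The coupling behind (14) applies equally to relations. Start with equal weights and the identity relation. Choose a uniform hub and relate it to $d=\lceil2(15n)^{1/\beta}\rceil$ uniformly chosen other particles, which is possible for large $n$ because $\beta>1$.

Up to a common factor, the hub has target weight $(d+1)^\beta\ge15n2^\beta$, while every other particle has target weight at most $2^\beta$. The hub's probability therefore rises from $1/n$ to at least $15/16$. Each pair is changed with probability $d/\binom n2$. Averaging (14) yields

$$
Q\ge\frac1d\binom n2\left(\frac{15}{16}-\frac1n-\frac12\right)\gtrsim n^{2-1/\beta}.
$$

Finally, $1/(\gamma-1)<2/\gamma$ for $\gamma>2$. ∎
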